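# Exact selection of the number of indices in additive index models by convex penalized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the number of terms in an additive index model can be selected by a convex estimate that ranges over all directions and needs no bound on that number. The model and the dimension are fixed, the errors are sub-Gaussian, and the design density is continuous and positive on a ball. The ridge functions are non-polynomial on that ball and have $m\ge2$ square integrable derivatives. The directions may span any finite set of distinct lines, and no irrepresentable or non-degeneracy condition is assumed. The loss is weighted on the ball, and polynomials up to a data-chosen degree are left unpenalized. With probability tending to one, the minimizer is unique and has exactly the right number of terms. For a large enough tuning constant, the same minimizer attains the optimal rate $n^{-2m/(2m+1)}$ in the weighted norm. By contrast, when the design density is smooth and the errors are independent of the predictors, the estimate of Ruan and Yuan (2010), tuned for this rate, uses every term it is allowed.

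**Keywords and phrases:** Additive index model, Convex relaxation, Dual certificate, Model selection, Projection pursuit.

## 1. INTRODUCTION

The additive index model, or projection pursuit regression (Friedman and Stuetzle, 1981), describes the mean of a response given $x\in\mathbf R^p$ by

$$f_0(x)=P_0(x)+h_1(\alpha_1^\top x)+\cdots+h_q(\alpha_q^\top x).\tag{1}$$

The unit vectors $\alpha_j$, the ridge functions $h_j$ and their number $q$ are unknown. Usually $P_0$ is a constant, but we allow a polynomial of known maximal degree. The model can be estimated at the rate of univariate regression (Chen, 1991; Baraud and Birgé, 2014). Its identifiability was studied by Buhmann and Pinkus (1999) and Yuan (2011).

Ruan and Yuan (2010) proposed to choose $q$ and estimate $f_0$ in one step, by applying the COSSO penalty of Lin and Zhang (2006) to at most $M$ ridge functions. They proved the univariate rate, but not that $q$ is recovered. Their criterion is also non-convex. Recent algorithms for the model are guaranteed to reach stationary points, and recovery guarantees for them are left open (Peng, Zhu and Xie, 2026). Consistent order selection is available for nested parametric families (Mendes, 2026), through a nonlinear least squares fit at each order.

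Dropping the bound $M$ makes the problem convex, as for the infinitely wide networks of Bach (2017). Risk bounds are known for such continuous dictionaries, and for ridgelet thresholding (Candès, 2003), but they do not determine the number of terms. Even with finitely many groups, selection requires an irrepresentable condition (Bach, 2008). With a continuum of groups, a true term may also split into several nearby ones. Splitting is excluded in a small-noise regime, under a non-degeneracy hypothesis, by Duval and Peyré (2015). Golbabaee and Poon (2022) extend this to vector amplitudes, and Del Grande, Brune and Carioni (2026) to ReLU networks. Butucea et al. (2022) allow function-valued amplitudes and bound the prediction error for separated parameters.

We construct a convex criterion that achieves both aims of Ruan and Yuan, for non-polynomial ridge functions and a design density that is continuous and positive on a ball. We know of no earlier convex estimate shown to select $q$ in (1). The construction rests on two observations.

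1. Ridge functions in distinct directions become nearly orthogonal once polynomials of a high enough degree $K$ are projected out. The statistician chooses $K$, so the usual separation condition can always be met.
2. Rotating a ridge function differentiates it once. If the sparsity penalty is a norm of the first derivative, then at the rate-optimal tuning the noise is too weak to split a term.

Several tools are borrowed. The penalty modifies the sparsity–smoothness penalties of Meier, van de Geer and Bühlmann (2009) and Koltchinskii and Yuan (2010). The Gegenbauer expansion of ridge functions is classical (see Petrushev, 1998). The certificate follows the interpolation scheme of Candès and Fernandez-Granda (2014), adapted to the sphere by Bendory, Dekel and Feuer (2015). We verify it by the primal–dual witness method (Wainwright, 2009).

Section 2 defines the estimate and proves the main theorem. Section 3 treats computation and the choice of $K$. Section 4 shows that the original estimate overselects and that our condition on $K$ has the best possible order. Section 5 concludes.

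## 2. PENALIZED LEAST SQUARES ESTIMATE

### 2.1 The estimate and the main result

Fix integers $p\ge2$ and $m\ge2$. We observe independent copies of $(x,y)$, where

$$y=f_0(x)+\epsilon,\qquad E(e^{t\epsilon}\mid x)\le e^{\sigma^2t^2/2}\quad\text{for all }t .$$

The predictor is bounded and has a density $\rho$ that is continuous and positive on a closed ball $B$. After translating and rescaling, $B$ is the unit ball. Let $\Delta$ be the smallest angle between the lines spanned by the $\alpha_j$, with $\Delta=\pi/2$ if $q\le1$.

Let $\omega$ be the probability density proportional to $(1-|x|^2)_+^{p/2}$. Put $w_i=\omega(x_i)/\hat\rho(x_i)$, with $w_i=0$ outside $B$. Here $\hat\rho>0$ depends only on the predictors and is uniformly consistent on $B$; a suitable histogram will do. Define

$$\langle F,G\rangle_n=\frac1n\sum_{i=1}^n w_iF(x_i)G(x_i),\qquad \langle F,G\rangle=\int_B FG\,\omega ,$$

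with norms $\|\cdot\|_n$ and $\|\cdot\|$. We write $g[\theta]$ for the function $x\mapsto g(\theta^\top x)$, and $\mathcal P_K$ for the polynomials in $x$ of degree at most $K$.

Let $\mathcal S_r$ be the Sobolev space on $[-1,1]$ with norm $\|g\|_{(r)}^2=\sum_{v\le r}\int(g^{(v)})^2$. Each one-dimensional marginal of $\omega$ is proportional to $(1-t^2)^{p-1/2}$. Let $e_k$ be its orthonormal (Gegenbauer) polynomials. For $g=\sum_k g_ke_k$, put

$$Qg=\sum_{k>K}g_ke_k,\qquad |g|_s^2=\sum_{k>K}k^{2s}g_k^2 ,$$

and let $(\cdot,\cdot)_1$ be the inner product of $|\cdot|_1$. The $e_k$ are eigenfunctions of $-(1-t^2)\,d^2/dt^2+(2p+1)t\,d/dt$ with eigenvalues $k(k+2p)$. Hence $|g|_s\le C\|g\|_{(s)}$ for $s=0,1,2$.

For $0<\lambda<1$ define a Hilbert norm on $\mathcal S_{\max(m,3)}$ by

$$\Omega(g)^2=|g|_1^2+\lambda W(g)^2,\qquad W(g)^2=\|g\|_{(m)}^2+\lambda\|g\|_{(3)}^2 .$$

The third-order term matters only when $m=2$. A *fit* is a representation $f=P+\sum_l g_l[\theta_l]$ with $P\in\mathcal P_K$, unit vectors $\theta_l$, and any finite number of terms. Our estimate $\hat f$ minimizes

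$$L(f)=\tfrac12\|y-f\|_n^2+\lambda\sum_l\Omega(g_l)\tag{2}$$

over all fits. Terms on the same line are merged and zero terms are dropped, which cannot increase (2).

The infimum of $\sum_l\Omega(g_l)$ over the representations of $f$ is a seminorm on a linear space, so the problem is convex. The evaluation vectors of the functions $g[\theta]$ with $\Omega(g)\le1$ form a compact set. By Carathéodory's theorem, a minimizer therefore exists.

**Theorem 1.** *There is a constant $C_p$, depending only on $p$, with the following property. Suppose that*

$$K\Delta\ge C_p,\qquad P_0\in\mathcal P_K,\qquad h_j\in\mathcal S_m,\qquad Qh_j\ne0\quad(j=1,\dots,q).\tag{3}$$

*Then there are constants $A_0$ and $C$ such that, if $\lambda=\lambda_n\to0$ and $\lambda_n\ge A_0n^{-m/(2m+1)}$, the following holds with probability tending to one. The minimizer of (2) is unique, has exactly $q$ terms $\hat h_j[\hat\alpha_j]$, and, after relabelling and changes of sign, satisfies*

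$$\|\hat f-f_0\|+\sum_{j=1}^q\big(|\hat\alpha_j-\alpha_j|+|\hat h_j-h_j|_0\big)\le C\lambda_n .\tag{4}$$

*The statement holds uniformly over a neighbourhood of $(\alpha_j,h_j)_{j\le q}$ in $(S^{p-1}\times\mathcal S_m)^q$.*

The choice $\lambda_n=A_0n^{-m/(2m+1)}$ gives squared error of order $n^{-2m/(2m+1)}$. For $q\ge1$ and Gaussian errors, the univariate lower bound (Stone, 1982) shows that no faster rate is possible uniformly over such a neighbourhood.

The constant $A_0$ depends on the model. Replacing it by any slowly diverging sequence removes that dependence, at the cost of the same factor in (4). Theorem 2 below removes the need to know $\Delta$.

### 2.2 A dual certificate

In this subsection constants depend only on $p$. Put $\pi_k=e_k/e_k(1)$.

The density $\omega$ is the law of $p$ coordinates of a uniform point on $S^{2p+1}$, and $e_k[\theta]$ lifts to a zonal spherical harmonic. Hence $e_k[\theta]\perp\mathcal P_{k-1}$, and the addition formula gives

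$$\langle e_k[\alpha],e_l[\theta]\rangle=\mathbf 1_{\{k=l\}}\,\pi_k(\alpha^\top\theta).\tag{5}$$

Thus $(Qg)[\theta]$ is the projection of $g[\theta]$ onto $\mathcal P_K^\perp$.

For $b\perp\theta$, let $D_bg[\theta](x)=(b^\top x)g'(\theta^\top x)$. Let $D^r$ denote the $r$th derivative as $\theta$ moves along a great circle at unit speed. The function $\pi_k(\cos\tau)$ is a trigonometric polynomial of degree $k$ bounded by one. Bernstein's inequality and (5) therefore give $\|D^re_k[\theta]\|\le k^r$, and so

$$\|D^r(Qg)[\theta]\|\le|g|_r,\qquad r=0,1,2.\tag{6}$$

Differentiating (5) also gives $D_bg[\theta]\perp v[\theta]$ for every $v$, and

$$\|D_bg[\theta]\|^2=|b|^2\sum_k\pi_k'(1)g_k^2,\qquad \pi_k'(1)=\frac{k(k+2p)}{2p+1}.\tag{7}$$

**Lemma 1.** *(a) Suppose the lines through $\alpha$ and $\theta$ make an angle $\phi$ with $k\phi\ge2$. Then every mixed derivative of $\pi_k(\alpha^\top\theta)$ of total order $r\le3$ along great circles is at most $Ck^r(k\phi)^{-p}$ in absolute value.*

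*(b) For all large $k$ and $0\le\delta\le\pi/2$, we have $1-\pi_k(\cos\delta)^2\ge c\min(1,k\delta)^2$.*

*Proof.* The standard bound for Gegenbauer polynomials and their differentiation rule (Szegő, 1975, (7.33.6) and (4.7.14)) give

$$|\pi_k^{(i)}(\pm\cos\phi)|\le Ck^{2i}(k\phi)^{-p-i}.$$

First derivatives of $\alpha^\top\theta$ are bounded by $\phi$, and higher ones by one. In the chain rule, a term containing $\pi_k^{(i)}$ has at least $2i-r$ first derivatives as factors. It is therefore at most $Ck^{2i}(k\phi)^{-p-i}\phi^{(2i-r)_+}\le Ck^r(k\phi)^{-p}$. This proves (a).

For small $k\delta$, part (b) follows from Taylor's formula, the value of $\pi_k'(1)$, and Bernstein's inequality. For large $k\delta$ it follows from (a). In the remaining range we use the Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1). It says that $\pi_k(\cos(z/k))$ converges locally uniformly to a normalized Bessel function. That function is the characteristic function of a density, so its modulus is below one for $z>0$. □

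Let $d(\theta)$ be the angle from $\theta$ to the nearest of the $\pm\alpha_j$.

**Lemma 2.** *Suppose $K\Delta$ exceeds a sufficiently large constant. Let $u_j=Qu_j$ satisfy $|u_j|_1=1$ and $|u_j|_2<\infty$. Consider functions*

$$\eta=\sum_{j=1}^q\big(v_j[\alpha_j]+D_{b_j}u_j[\alpha_j]\big),\qquad v_j=Qv_j,\quad b_j\perp\alpha_j .\tag{8}$$

*(a) Every such function satisfies $\|\eta\|^2\ge c\sum_j(|v_j|_0^2+|b_j|^2)$.*

*(b) One of them satisfies, for all $j$, $g$, $\theta$ and $b\perp\alpha_j$,*

$$\langle\eta,g[\alpha_j]\rangle=(u_j,g)_1,\qquad\langle\eta,D_bu_j[\alpha_j]\rangle=0,\tag{9}$$

$$\langle\eta,g[\theta]\rangle\le\big\{1-c\min(1,Kd(\theta))^2\big\}|g|_1 .\tag{10}$$

*For this function, $|b_j|+|v_j-\sum_kk^2u_{jk}e_k|_1\le CK^2$.*

*Proof.* Put $\gamma=(K\Delta)^{-p}$. For $t\ge\Delta/2$, at most $C(t/\Delta)^{p-1}$ of the lines lie within angle $t$ of a given $\theta$. Let $\phi_l$ be the angle between $\theta$ and the $l$th line. Summing over dyadic shells gives

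$$\sum_{l:\,\phi_l\ge\Delta/2}(K\phi_l)^{-p}\le C\gamma .\tag{11}$$

By (7), the squared norm of the $j$th summand in (8) is comparable to $|v_j|_0^2+|b_j|^2$. By (5) and Lemma 1(a), two summands whose lines make an angle $\phi$ have correlation at most $C(K\phi)^{-p}$. By (11), their correlation matrix is diagonally dominant when $\gamma$ is small. This proves (a).

For (b) we work with sequences indexed by $k>K$, with $\ell^2$ norm $\|\cdot\|_2$. Put

$$U_j=(ku_{jk}),\qquad V_j=(v_{jk}/k),\qquad R(\theta)=\big(\langle\eta,e_k[\theta]\rangle/k\big).$$

Then $\|U_j\|_2=1$ and $\langle\eta,g[\theta]\rangle=\sum_kkg_kR_k(\theta)$, so (10) is a bound on $\|R(\theta)\|_2$. By (5), $R=\sum_lR^l$, where

$$R^l_k(\theta)=V_{lk}\pi_k(\alpha_l^\top\theta)+k^{-2}U_{lk}(b_l^\top\theta)\pi_k'(\alpha_l^\top\theta).$$

Put $E^j=R-R^j$ and $s=\max_l(\|V_l\|_2+|b_l|/K)$. Since $p\ge2$, Lemma 1(a) and (11) show that, within angle $\Delta/2$ of $\alpha_j$,

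$$\big\|(k^aD^rE^j_k)_k\big\|_2\le Cs\gamma K^{a+r},\qquad a+r\le2 .\tag{12}$$

In the same way, $\|R(\theta)\|_2\le Cs\gamma$ when $d(\theta)\ge\Delta/2$.

Conditions (9) read

$$V_j=U_j-E^j(\alpha_j),\qquad \chi_jb_j=-\nabla(U_j\cdot E^j)(\alpha_j),$$

where $\nabla$ is the gradient on the sphere and $\chi_j=\sum_kU_{jk}^2\pi_k'(1)/k^2\in[(2p+1)^{-1},1]$. By (12), this system is a contraction in the norm $s$ when $\gamma$ is small. Its solution has $s\le2$ and

$$|b_j|\le C\gamma K,\qquad\big\|(k^a(V_{jk}-U_{jk}))_k\big\|_2\le C\gamma K^a,\quad a=0,1,2.\tag{13}$$

This gives the last assertion of the lemma. It also shows that $\eta$ is square integrable, and proves (10) for $d(\theta)\ge\Delta/2$.

It remains to treat $\theta$ at distance $\delta\le\Delta/2$ from $\alpha_j$ along a great circle; the case of $-\alpha_j$ is symmetric. Drop the index $j$, and put

$$\Pi_\delta=\operatorname{diag}(\pi_k(\cos\delta)),\qquad z=\min(1,K\delta),\qquad\psi^2=\sum_kU_k^2\min(1,k\delta)^2\ge z^2 .$$

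Write $R=\Pi_\delta U+Z(\delta)$ and $Z=Z_1+Z_2$. Here $Z_1=\Pi_\delta(V-U)+E^j$, and $Z_2$ is the part of $R^j$ containing $b_j$. By (12), (13) and $\|D^re_k[\theta]\|\le k^r$,

$$\|Z_1^{(r)}\|_2\le C\gamma K^r,\qquad|Z_{2,k}^{(r)}|\le C\gamma Kk^{r-1}|U_k|,\qquad r=0,1,2 .$$

By (9), $Z(0)=0$ and $U\cdot Z'(0)=0$. Hence $\|Z\|_2\le C\gamma z$. If $K\delta\ge1$, this gives $|U\cdot Z|\le C\gamma\psi^2$. If $K\delta<1$, Taylor's formula gives the same bound:

$$|U\cdot Z|\le C\gamma K^2\delta^2+C\gamma K\delta\sum_kU_k^2\min(1,k\delta)\le C\gamma\psi^2 .$$

Also $\|\Pi_\delta U-U\|_2\le2\psi$, and $\|\Pi_\delta U\|_2^2\le1-c\psi^2$ by Lemma 1(b). Therefore

$$\|R\|_2^2=\|\Pi_\delta U\|_2^2+2U\cdot Z+2(\Pi_\delta U-U)\cdot Z+\|Z\|_2^2\le1-(c-C\gamma)\psi^2 .$$

This proves (10) when $\gamma$ is small. □

We take $C_p$ to be four times the constant required in Lemma 2, and large enough that (3) forces $K\ge2$.

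### 2.3 Empirical norms

Put $N=\lambda^{-1/m}$ and fix an integer $I$. For a function $G$ on $B$ define

$$|||G|||=\|G\|+\inf\max_{i\le I}\|P_i\|_\infty N^{-r_i}\|g_i\|_{(r_i)} .$$

The infimum is over representations $G=\sum_{i\le I}P_i\,g_i[\theta_i]$ with $P_i\in\mathcal P_K$ and $r_i\in\{1,\dots,m\}$. Let $\mathcal E_\kappa$ be the event that, for all $G$,

$$\big|\|G\|_n^2-\|G\|^2\big|\le\kappa|||G|||^2,\qquad|\langle\epsilon,G\rangle_n|\le\kappa\lambda|||G||| .\tag{14}$$

**Lemma 3.** *For every $\kappa>0$ there is $A$ such that $\Pr(\mathcal E_\kappa)\to1$ whenever $\lambda\to0$ and $\lambda\ge An^{-m/(2m+1)}$.*

*Proof.* By homogeneity it suffices to consider $\mathcal G=\{G:|||G|||\le1\}$. The condition on $\lambda$ gives $\sqrt{N/n}\le\lambda/A$ for $A\ge1$.

A ball of radius $N^r$ in $\mathcal S_r$ has sup-norm entropy at most $CN\delta^{-1/r}$. Its members are Hölder of order $1/2$ with constant $CN^m$, so discretizing the $\theta_i$ and $P_i$ adds only $C\log(2N/\delta)$. Hence $\mathcal G$ has sup-norm entropy at most $CN/\delta$ for $\delta\le1$.

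The functions $\lambda G$, $G\in\mathcal G$, are bounded and equicontinuous uniformly in $\lambda$, and $\|\lambda G\|\le\lambda$. By the Arzelà–Ascoli theorem, $\beta=\sup_{\mathcal G}\|G\|_\infty=o(1/\lambda)$.

The functions $(\omega/\rho)G^2$ have mean $\|G\|^2$, supremum at most $C\beta^2$, and second moment at most $C\beta^2$. Their bracketing integral is at most $C\beta\sqrt N$. By the maximal inequality for bounded classes (van der Vaart and Wellner, 1996, Lemma 3.4.2), the expected supremum of the deviation of their sample means is at most

$$C\big(\beta\sqrt{N/n}+\beta^2N/n\big)\to0 .$$

Replacing $\rho$ by $\hat\rho$ multiplies each weight by $1+o_p(1)$, uniformly. This proves the first inequality in (14).

Given the predictors, $\langle\epsilon,G\rangle_n$ is sub-Gaussian for the metric $Cn^{-1/2}\|\cdot\|_n$. With probability tending to one, $\|G\|_n\le\min(2,C\|G\|_\infty)$ on $\mathcal G$. Dudley's inequality then bounds the supremum over $\mathcal G$ by $C\sqrt{N/n}\le C\lambda/A$, outside an event of probability $2e^{-N}$. □

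### 2.4 Proof of Theorem 1

Take $I=2q+3$, and denote the given parameters by $(\alpha_j^*,h_j^*)$. We claim that there are $\kappa_0>0$ and $C$ such that the conclusion holds for every data set satisfying (14), provided $\kappa$, $\lambda$ and the distance from $(\alpha_j,h_j)$ to $(\alpha_j^*,h_j^*)$ are at most $\kappa_0$. The event $\mathcal E_\kappa$ does not involve $f_0$, so the theorem follows from this claim and Lemma 3.

If the claim were false, there would be a sequence of counterexamples with $\kappa\to0$, $\lambda\to0$, $(\alpha_j,h_j)\to(\alpha_j^*,h_j^*)$ and $C\to\infty$. It is thus enough to prove the conclusion, with $O(\lambda)$ in (4), along a subsequence of any such sequence. The rest of the proof is deterministic, and we pass to subsequences freely.

**Step 1: a crude bound.** Choose $h_j^\circ\in\mathcal S_{\max(m,3)}$ with

$$\|h_j^\circ-h_j\|_{(0)}=o(\lambda),\qquad\|h_j^\circ-h_j\|_{(m)}\to0,\qquad\lambda\|h_j^\circ\|_{(3)}^2\to0 .\tag{15}$$

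For $m\ge3$ take $h_j^\circ=h_j$. For $m=2$, extend $h_j$ to the line by a bounded linear operator and truncate its Fourier transform at frequency $\lambda^{-1/2}$. Then (15) follows from Plancherel's identity and dominated convergence.

For a fit $f=P+\sum_lg_l[\theta_l]$ with at most $I-q-1$ terms, put $F=(f_0-f)/\lambda$. Norms on $\mathcal P_K$ are equivalent, so $\|P-P_0\|_\infty\le C(1+\|F\|+\sum_l\|g_l\|_{(m)})$. Since $N^{-m}=\lambda$, it follows that

$$|||F|||\le C\Big(1+\|F\|+\sum_l\|g_l\|_{(m)}\Big).\tag{16}$$

By (14), $\|F\|$ may be replaced by $\|F\|_n$ in (16). In particular, the fit $P_0+\sum_jh_j^\circ[\alpha_j]$ has criterion $\frac12\|\epsilon\|_n^2+O(\lambda)$. Any $f$ as above whose criterion is no larger satisfies

$$\tfrac12\lambda\|F\|_n^2+\sum_l\Omega(g_l)\le C+\kappa\lambda|||F|||\le C+C\kappa\lambda\Big(\|F\|_n+\lambda^{-1/2}\sum_l\Omega(g_l)\Big).$$

Absorbing the last terms, and using (16) again, we obtain

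$$\sum_l\Omega(g_l)=O(1),\qquad\|f-f_0\|=O(\lambda^{1/2}).\tag{17}$$

This step has not used the condition on $K\Delta$.

**Step 2: a restricted problem.** Until Step 5, let $\hat f=\hat P+\sum_j\hat h_j[\hat\alpha_j]$ minimize (2) over fits with $q$ terms whose $j$th direction is within angle $\Delta/4$ of $\alpha_j$. It exists by weak compactness, since (14) makes $\|\cdot\|_n$ a norm on $\mathcal P_K$.

Put $a_j=|h_j|_1\to a_j^*>0$ and $u_j=Qh_j/a_j$. Let $\eta$ be given by Lemma 2(b). The $u_j$ converge in $|\cdot|_2$. By the last assertion of that lemma, we may assume that the $b_j$ converge and that the $v_j$ converge in $|\cdot|_0$. Then $\eta$ converges in $\|\cdot\|$.

For a restricted fit define

$$\Psi(f)=\lambda^{-2}\Big\{L(f)-\tfrac12\|\epsilon\|_n^2-\lambda\sum_ja_j\Big\}+\tfrac12\|\eta\|^2,$$

$$T(g)=\frac{\Omega(g)-|g|_1}{\lambda}=\frac{W(g)^2}{\Omega(g)+|g|_1},\qquad\Gamma(f)=\frac1\lambda\sum_j\big\{|g_j|_1-\langle\eta,g_j[\theta_j]\rangle\big\},$$

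with $T(0)=0$. By (10), $\Gamma\ge0$. Since $\eta\perp\mathcal P_K$ and $\langle\eta,f_0\rangle=\sum_ja_j$, expanding the square and using (14) gives

$$\Psi(f)=\tfrac12\|F-\eta\|^2+\sum_jT(g_j)+\Gamma(f)+O(\kappa)\big(1+|||F|||^2\big).\tag{18}$$

We evaluate (18) at a competitor. Fix polynomials $\ell_j$ of degree at most $K$, and polynomials $\tilde v_j=Q\tilde v_j$. Take

$$g_j=h_j^\circ+\ell_j-\lambda\tilde v_j,\qquad\theta_j=\frac{\alpha_j-\lambda b_j/a_j}{|\alpha_j-\lambda b_j/a_j|},$$

and choose $P$ so that $F\perp\mathcal P_K$. By (6) and (15),

$$F=\sum_j\big(\tilde v_j[\alpha_j]+D_{b_j}u_j[\alpha_j]\big)+o(1),\qquad T(g_j)\to\frac{\|h_j^*+\ell_j\|_{(m)}^2}{2a_j^*}.$$

Hence $\langle\eta,F\rangle=\sum_j(u_j,\tilde v_j)_1+o(1)$ by (9). Next,

$$|g_j|_1-a_j\le(u_j,g_j-h_j)_1+\frac{|g_j-h_j|_1^2}{2a_j}=-\lambda(u_j,\tilde v_j)_1+o(\lambda).$$

Here we used (15) together with $|(u,g)_1|\le|u|_2|g|_0$ and $|g|_1^2\le|g|_0|g|_2$. Therefore

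$$\Gamma(f)=\lambda^{-1}\sum_j(|g_j|_1-a_j)+\langle\eta,F\rangle\le o(1).$$

The polynomials $\tilde v_j$ can be taken arbitrarily close to the limits of the $v_j$. So, for every choice of the $\ell_j$,

$$\limsup\Psi(\hat f)\le\sum_j\frac{\|h_j^*+\ell_j\|_{(m)}^2}{2a_j^*}.\tag{19}$$

**Step 3: convergence of the restricted solution.** From now on $F=(f_0-\hat f)/\lambda$. By (17), $T(\hat h_j)\ge cW(\hat h_j)^2$. Then (16), (18) and (19) show that $|||F|||$, $W(\hat h_j)$ and $\Gamma(\hat f)$ are bounded. We may assume that $\hat h_j\to\bar h_j$ weakly in $\mathcal S_m$, and hence strongly in $\mathcal S_1$.

By (10), boundedness of $\Gamma(\hat f)$ implies $|\hat h_j|_1|\hat\alpha_j-\alpha_j|^2\to0$. By (6), $(Q\hat h_j)[\hat\alpha_j]\to(Q\bar h_j)[\alpha_j^*]$. Since $\|\hat f-f_0\|\to0$, Lemma 2(a) gives $Q\bar h_j=Qh_j^*$. Consequently $|\hat h_j|_1$ and $\Omega(\hat h_j)$ tend to $a_j^*$, and $\hat\alpha_j-\alpha_j\to0$.

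Apply (19) with $\ell_j=\bar h_j-h_j^*$. By weak lower semicontinuity, $\liminf T(\hat h_j)\ge\|\bar h_j\|_{(m)}^2/(2a_j^*)$. Comparison with (18) forces $\|F-\eta\|\to0$ and $\|\hat h_j\|_{(m)}\to\|\bar h_j\|_{(m)}$. Thus $\hat h_j\to\bar h_j$ strongly in $\mathcal S_m$. With $\hat u_j=\hat h_j/\Omega(\hat h_j)$, we have shown that

$$\|F-\eta\|\to0,\qquad|\hat u_j-u_j|_2\to0,\qquad\|\hat u_j\|_{(3)}=O(N).\tag{20}$$

The last bound follows from $W(\hat h_j)=O(1)$, because $N=\lambda^{-1/2}$ when $m=2$.

By (6), the projection of $\hat f-f_0$ onto $\mathcal P_K^\perp$ equals

$$\sum_j\Big\{\big(Q(\hat h_j-h_j)\big)[\hat\alpha_j]+a_jD_{\beta_j}u_j[\hat\alpha_j]\Big\}+O\Big(\sum_j|\beta_j|^2\Big).$$

Here $\beta_j\perp\hat\alpha_j$ has length equal to the angle between $\hat\alpha_j$ and $\alpha_j$. Lemma 2(a), applied at the $\hat\alpha_j$, and $\|\hat f-f_0\|=O(\lambda)$ now give (4).

**Step 4: no other direction can enter.** Define

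$$\zeta(G)=\lambda^{-1}\langle y-\hat f,G\rangle_n=\lambda^{-1}\langle\epsilon,G\rangle_n+\langle F,G\rangle_n .$$

Eventually $\hat h_j\ne0$ and $\hat\alpha_j$ is interior to its cap. The first-order conditions then say that $\zeta$ vanishes on $\mathcal P_K$ and that

$$\zeta(g[\hat\alpha_j])=(\hat u_j,g)_\Omega,\qquad\zeta(D_b\hat u_j[\hat\alpha_j])=0,\tag{21}$$

where $(\cdot,\cdot)_\Omega$ is the inner product of $\Omega$. We shall prove that

$$\zeta(g[\theta])<1\quad\text{whenever }\Omega(g)=1\text{ and }\theta\notin\{\pm\hat\alpha_1,\dots,\pm\hat\alpha_q\}.\tag{22}$$

Suppose that $G$ has a representation with at most two terms, in which $\|G\|$ and the maximum defining $|||G|||$ are $O(1)$. Then $|||F\pm G|||=O(1)$. Polarization in (14), together with (20), gives, uniformly in such $G$,

$$\zeta(G)=\langle\eta,G\rangle+o(1).\tag{23}$$

This applies to the following three families, uniformly in $\theta$ and in $\Omega(g)\le1$. Note that $\Omega(g)\le1$ implies $\|Qg\|_{(m)}\le CN^{m/2}$.

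- $G=(Qg)[\theta]$, with $r_i=m$.
- $G=D(Qg)[\theta]$, with $r_i=m-1$. Here $\|G\|\le|g|_1\le1$ by (6), and $N^{m/2}\le N^{m-1}$ because $m\ge2$.
- $G=D^2(Q\hat u_j)[\theta]$, which has two terms, with $r_i=1$. This uses (6) and (20).

Both $\zeta$ and $\langle\eta,\cdot\rangle$ vanish on $\mathcal P_K$, so $Q$ may be omitted in each case.

If $\theta$ is at an angle greater than $\Delta/2$ from every $\pm\hat\alpha_j$, then (22) follows from (10) and (23). By symmetry, it remains to consider $\theta=\theta(\delta)$ with $0<\delta\le\Delta/2$, where $\theta(\cdot)$ is a unit-speed great circle starting at $\hat\alpha_j$.

Choose rotations $O$ tending to the identity with $O\alpha_j=\hat\alpha_j$. Since $\eta$ converges, $\|\eta\circ O^{-1}-\eta\|\to0$. So (23) also holds with $\eta\circ O^{-1}$ in place of $\eta$. In the notation of the proof of Lemma 2, put

$$Y=R(O^{-1}\theta(\delta))-U_j .$$

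By (6), $\|Y\|_2\le\|\eta\|\delta$.

Write $g=\hat u_j+\xi$ and $t=\Omega(\xi)$. Since $\Omega(g)=\Omega(\hat u_j)=1$, (21) gives

$$\zeta(g[\hat\alpha_j])=1-t^2/2 .$$

Integrating (23) for $D\xi$ along the circle gives

$$\zeta\big(\xi[\theta(\delta)]-\xi[\hat\alpha_j]\big)\le\big(\|Y\|_2+o(1)\delta\big)t .$$

For $\hat u_j$, the first derivative at zero vanishes by (21). Therefore

$$\zeta\big(\hat u_j[\theta(\delta)]-\hat u_j[\hat\alpha_j]\big)=\int_0^\delta(\delta-\tau)\,\zeta\big(D^2\hat u_j[\theta(\tau)]\big)\,d\tau=Y\cdot U_j+o(1)\delta^2 .$$

In the last equality we used (23), replaced $\hat u_j$ by $u_j$ using (6) and (20), and integrated back using the second identity in (9).

All the $o(1)$ terms are uniform in $g$, $\delta$ and the circle. Adding the three displays and maximizing over $t$, we obtain

$$\zeta(g[\theta(\delta)])\le1+Y\cdot U_j+\tfrac12\|Y\|_2^2+o(1)\delta^2=\tfrac12\big\{1+\|R(O^{-1}\theta(\delta))\|_2^2\big\}+o(1)\delta^2 .$$

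By (10), the right side is at most $1-\{c-o(1)\}\delta^2$. This proves (22).

**Step 5: global optimality and uniqueness.** By (21), $\zeta(\hat f)=\sum_j\Omega(\hat h_j)$. Hence every fit $f$, with any number of terms, satisfies

$$L(f)-L(\hat f)=\tfrac12\|f-\hat f\|_n^2+\lambda\sum_l\big\{\Omega(g_l)-\zeta(g_l[\theta_l])\big\}.\tag{24}$$

By (21) and (22), each summand is nonnegative. It vanishes only if its term is a nonnegative multiple of some $\hat u_j[\hat\alpha_j]$. So $\hat f$ is a global minimizer.

Any other minimizer has $f-\hat f=P+\sum_jt_j\hat u_j[\hat\alpha_j]$ with $P\in\mathcal P_K$, and $\|f-\hat f\|_n=0$. Lemma 2(a) gives $\|P\|+\sum_j|t_j|\le C\|f-\hat f\|$, and hence $|||f-\hat f|||\le C\|f-\hat f\|$. By (14), $\|f-\hat f\|=0$. So $P=0$ and every $t_j=0$. □

## 3. COMPUTATION

Let $\mathcal K$ be the reproducing kernel of $\Omega$, and let $r$ be the residual vector of a fit. For a direction $\theta$ put

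$$\Phi(\theta)=\frac1n\Big\{\sum_{x_i,x_l\in B}w_iw_lr_ir_l\,\mathcal K(\theta^\top x_i,\theta^\top x_l)\Big\}^{1/2}.$$

For fixed directions, (2) is a COSSO problem with kernel $\mathcal K$. By (24), its solution is globally optimal as soon as $\sup_\theta\Phi(\theta)\le\lambda$. Otherwise, adding a maximizer of $\Phi$ to the set of directions lowers the criterion. This is the conditional gradient scheme of Bach (2017). Each search involves a single direction, whatever the value of $q$. Our theorems concern the exact minimizer.

The degree $K$ can be read from the fitted directions. Let $K_0\ge2$ be a known bound on the degree of $P_0$.

**Algorithm.**

(I) Compute the weights and set $K=K_0$.

(II) Find a minimizer $\hat f_K$ of (2). Let $\hat\Delta_K$ be the smallest angle between its lines, with $\hat\Delta_K=\pi/2$ if it has at most one term.

(III) If $K\hat\Delta_K\ge C_p$, stop and set $\hat K=K$. Otherwise increase $K$ by one and return to (II).

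Any constant larger than $C_p$ may be used in (III).

**Theorem 2.** *Suppose that the $\alpha_j$ span distinct lines, that $P_0\in\mathcal P_{K_0}$, and that each $h_j\in\mathcal S_m$ is not a polynomial on $[-1,1]$. Then there are $A_0$ and $C$ such that, if $\lambda_n\to0$ and $\lambda_n\ge A_0n^{-m/(2m+1)}$, the following holds with probability tending to one. The algorithm stops with $\hat K\le\max(K_0,C_p/\Delta+1)$, and $\hat f_{\hat K}$ has exactly $q$ terms and satisfies (4) with $K=\hat K$.*

*Proof.* Let $K_1$ be the smallest integer that is at least $K_0$ and exceeds $C_p/\Delta$. Theorem 1 applies to each of the finitely many $K\in[K_0,K_1]$ with $K\Delta\ge C_p$. At $K_1$ it gives $\hat\Delta_{K_1}\to\Delta$ in probability, so the algorithm stops by then. It remains to exclude stopping at a fixed $K$ with $K\Delta<C_p$.

A fit with $K\hat\Delta_K\ge C_p$ has at most $M_K$ terms, where $M_K$ is a packing number. Take $I=M_K+q+1$. By Lemma 3, it suffices to rule out a sequence of data sets satisfying (14), with $\kappa,\lambda\to0$, along which $K\hat\Delta_K\ge C_p$.

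Along such a sequence (17) holds. Bounded sets for $|\cdot|_1$ are precompact for $|\cdot|_0$. Passing to a subsequence and projecting onto $\mathcal P_K^\perp$, we obtain

$$\sum_l\bar g_l[\bar\theta_l]=\sum_j(Qh_j)[\alpha_j],$$

where the lines through the $\bar\theta_l$ are separated by at least $C_p/K$.

For a finite set of distinct lines, the functions $e_k[\theta]$ are linearly independent for all large $k$, by (5) and Lemma 1(a). Each $h_j$ has infinitely many nonzero coefficients. Comparing components of degree $k$ therefore shows that each $\alpha_j$ is one of the $\pm\bar\theta_l$. Hence $\Delta\ge C_p/K$ if $q\ge2$. If $q\le1$, the same inequality follows from $\Delta=\pi/2\ge\hat\Delta_K$. This contradicts $K\Delta<C_p$. □

One further linear smoothing step removes the weights and the auxiliary polynomial. Let $\mathcal I$ be a bounded symmetric interval containing all projections of the predictor. Write $\|\cdot\|_{\mathcal I}$ for the norm of $\mathcal S_m(\mathcal I)$, and $\|\cdot\|_e$ for the unweighted empirical norm over all observations.

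**Corollary.** *In Theorem 2, suppose also that $P_0$ is constant and $h_j\in\mathcal S_m(\mathcal I)$. Let $\tilde f$ minimize $\|y-f\|_e^2+\lambda_n^2\sum_j\|g_j\|_{\mathcal I}^2$ over $f=\mu+\sum_jg_j[\hat\alpha_j]$. Then $\|\tilde f-f_0\|_e^2=O_p(\lambda_n^2)$.*

*Proof.* Sums of a fixed number of ridge functions with bounded norms and arbitrary directions have sup-norm entropy $O(\delta^{-1/m})$, as in Ruan and Yuan (2010). Let $G$ be a constant plus such a sum, with norms adding up to $S$. Lemma 8.4 of van de Geer (2000) gives, uniformly in $G$,

$$\Big|\frac1n\sum_i\epsilon_iG(x_i)\Big|\le O_p(n^{-1/2})\,\|G\|_e^{1-1/(2m)}\big(\|G\|_e+S\big)^{1/(2m)} .\tag{25}$$

Since $n^{-1/2}=O(\lambda^{1+1/(2m)})$, the right side is $O_p(\lambda)(\|G\|_e+\lambda S)$.

The $h_j$ are Lipschitz, so by (4) the function $f^\dagger=P_0+\sum_jh_j[\hat\alpha_j]$ is uniformly within $O_p(\lambda)$ of $f_0$. Compare the criteria of $\tilde f$ and $f^\dagger$, and put $G=\tilde f-f^\dagger$. This gives

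$$\|G\|_e^2+\lambda^2S^2\le O_p(\lambda^2)+O_p(\lambda)(\|G\|_e+\lambda S),$$

and so $\|G\|_e=O_p(\lambda)$. □

## 4. EXAMPLES

### 4.1 The estimate with a bounded number of terms

With the ridge functions defined on $\mathcal I$, the estimate of Ruan and Yuan (2010) minimizes

$$\Big\|y-\mu-\sum_{l=1}^Mg_l[\theta_l]\Big\|_e^2+\lambda\sum_{l=1}^M\|g_l\|_{\mathcal I}.\tag{26}$$

The particular choice of Sobolev norm plays no role below, as long as it is invariant under reflection. Their bound on the squared error is $O_p(\lambda)$, for $\lambda$ of order at least $n^{-2m/(2m+1)}$. The next result covers every tuning for which that bound is $o(n^{-1/2})$, including the rate-optimal one.

**Proposition.** *Let $P_0$ be constant, $h_j\in\mathcal S_m(\mathcal I)$ and $q\le M$. Suppose the errors are independent of the predictors and have positive variance, and that $\rho$ is positive and $C^\infty$ on some open set. If $cn^{-2m/(2m+1)}\le\lambda=o(n^{-1/2})$ for some $c>0$, then with probability tending to one every minimizer of (26) has $M$ nonzero terms on distinct lines.*

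*Proof.* Let $\check f$ be a minimizer, let $S$ be the sum of the norms of its terms, and put $z=\|\check f-f_0\|_e/\sqrt\lambda$. Comparing with $f_0$ and using (25) gives

$$z^2+S\le C+O_p(1)\,z^{1-1/(2m)}(1+z+S)^{1/(2m)}.$$

Hence $S=O_p(1)$ and $\|\check f-f_0\|_e\to0$ in probability, uniformly over minimizers.

Suppose $\check f$ has fewer than $M$ distinct nonzero terms. Then one more term can be added, so optimality gives

$$\Big|\frac1n\sum_i\{y_i-\check f(x_i)\}g(\theta^\top x_i)\Big|\le C\lambda\|g\|_{\mathcal I}\quad\text{for all }g,\theta .$$

By Fourier inversion, the residuals then have empirical inner product $O(\lambda)$ with any fixed $\psi\in C_c^\infty$.

Choose $k\ge1$ with $\binom{k+p-1}{k}>2Mp$. Choose a nonzero $\varphi\in C_c^\infty$ supported where $\rho$ is smooth and positive. For multi-indices with $|\nu|=k$, put $\psi_\nu=\partial^\nu\varphi/\rho$. The entropy bound used in (25) gives the Donsker property, and asymptotic equicontinuity then yields

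$$X_{n,\nu}:=\frac1{\sqrt n}\sum_i\epsilon_i\psi_\nu(x_i)=\sqrt n\int(\check f-f_0)\,\partial^\nu\varphi\,dx+o_p(1).$$

For a ridge function $g[\theta]$, the vector $(\int g[\theta]\,\partial^\nu\varphi)_\nu$ is a multiple of $(\theta^\nu)_\nu$. This follows by integration by parts for smooth $g$, and by approximation in general. So $X_n$ is within $o_p(1)$ of the cone

$$\Sigma=\Big\{\Big(\sum_{l\le2M}c_l\theta_l^\nu\Big)_\nu:\ c_l\in\mathbf R,\ \theta_l\in S^{p-1}\Big\}.$$

This cone is semialgebraic of dimension at most $2Mp$, so its closure has Lebesgue measure zero. On the other hand, the $\partial^\nu\varphi$ are linearly independent, as their Fourier transforms show. Thus $X_n$ converges in law to a non-degenerate Gaussian vector. By the portmanteau theorem, the probability that it is within $o_p(1)$ of $\Sigma$ tends to zero. □

Consider, for instance, the three-term model in Section 4.2 of Ruan and Yuan (2010), with uniform predictors and any three distinct directions. Its ridge functions are analytic and not polynomials. Theorem 2 selects three terms, whereas (26), tuned for the optimal rate, selects $M$ terms for every $M\ge3$.

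### 4.2 The condition on the degree

The inequality $K\Delta\ge C_p$ cannot be weakened beyond its constant, for any estimate.

The functions $e_{K+1}[\theta]$ lie in a space of dimension $\binom{K+p}{p-1}\le(K+2)^{p-1}$. There are at least $c\Delta^{-(p-1)}$ lines separated by $\Delta$. So when $K\Delta$ is a small enough constant, some $\Delta$-separated directions satisfy a relation

$$\sum_jc_je_{K+1}[\alpha_j]=0$$

with every $c_j\neq0$. The zero function then has two representations that meet the other conditions in (3): this one, and the one with $q=0$. No estimate can recover both.

## 5. CONCLUSION

For non-polynomial ridge functions and a design density that is continuous and positive on a ball, convex penalized least squares can select the number of indices and attain the univariate rate at the same time. No bound on $q$ is needed, $q$ may exceed $p$, and the directions may be arbitrarily close as long as they are fixed and distinct.

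The results are asymptotic for fixed $p$ and $q$. The sample size they require depends on the model, and we have not evaluated $C_p$ or $A_0$. Polynomial ridge functions are not counted; those of degree at most $K_0$ are absorbed in $P_0$. The bound on the directions has the nonparametric order $\lambda_n$, and we do not claim a root-$n$ rate. Finally, maximizing $\Phi$ is a global search on the sphere, so convexity does not by itself give an algorithm that is polynomial in $p$.
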